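# Self-Averaging at Every Fixed Point of Expectation Propagation: Uniform Freeness for Fast Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-averaging expectation propagation (EP) assumes that the site precisions are asymptotically free from the measurement matrix. Yet EP computes these precisions from that matrix. We ask when the assumption survives for the randomly subsampled discrete cosine transform (DCT). We prove that, almost surely, a bounded diagonal matrix chosen with full knowledge of the sampled rows is asymptotically free from their Gramian if, and only if, the non-constant cosine coefficients of its powers tend to zero. This obstruction occurs in EP itself: we construct exact fixed points whose cavity variances split into two separated groups. It can also be removed. Three DCTs separated by random signs make all pairs of bounded diagonal matrices asymptotically free simultaneously. For this ensemble every well-conditioned EP fixed point is self-averaging, whatever the prior, the likelihood and the data.

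## I. Introduction

Gaussian EP [1] keeps one cavity variance per latent variable, and updating them requires a matrix inversion. Çakmak, Opper, Fleury and Winther [2] proposed replacing the cavity variances by two scalars obtained from free probability. They illustrated the method on iid Gaussian matrices and on the randomly subsampled DCT. Çakmak and Opper [3] later proved self-averaging under freeness hypotheses. They verified these for invariant matrices that are independent of the precisions, and remarked that such independence is artificial for EP.

*Are the cavity variances self-averaging at every EP fixed point, although the precisions depend on the matrix?*

For Haar matrices the dependence can be handled by a union bound. Normalized traces in dimension $K$ concentrate with probability $1-e^{-cK^2}$, so freeness holds simultaneously for all bounded diagonal matrices; see Jekel and Kunnawalkam Elayavalli [4, Lemma 2.10] for the unitary case. This argument is unavailable for the DCT. There are at most $2^K$ choices of rows, whereas an $\varepsilon$-net of the precisions has about $\varepsilon^{-K}$ points.

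The freeness theorems for Fourier-type matrices [5]–[8] concern fixed or randomly sampled diagonal matrices. Universality theorems for such matrices [9], [10] follow a bounded number of steps of a first-order algorithm. The restricted isometry property [11] is uniform over sets of columns, but only over sets of size $o(K)$. To our knowledge, freeness uniformly over diagonal matrices has not been established for a fast transform.

This paper proves a uniform law of large numbers for products of random and adversarial diagonal matrices. It yields an exact criterion for freeness in the DCT ensemble of [2], and a fast ensemble in which freeness never fails. The answer to the question above is negative for the first ensemble. It is positive for the well-conditioned fixed points of the second.

The proof replaces each adversarial matrix by a sparse random sketch. This is Maurey's empirical method, used in [11]. Its repeated use along a matrix product follows the classical simulation of quantum query algorithms in [12], and the counting of sketches is in the spirit of [13]. Our symmetrization lemma is a variant of an inequality of Ivanisvili, van Handel and Volberg [14]. Products of three randomized transforms are a familiar practical substitute for Haar matrices [15].

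Section II describes the model, and Section III states the random matrix results. Sections IV and V give the positive and negative results for EP. Section VI concludes. The proofs are in the Appendix.

*Notations.* For an $n\times n$ matrix $X$ we put $\mathrm{Tr}\,X=\mathrm{tr}(X)/n$ and $\|X\|_2^2=\mathrm{Tr}(X^\top X)$. The operator norm is $\|X\|$. We call $X$ a *contraction* if $\|X\|\le1$ and *centered* if $\mathrm{Tr}\,X=0$. Its *centered powers* are $X^j-\mathrm{Tr}(X^j)I$. We also use the norm

$$\|X\|_\star=\max_\pi\frac1n\sum_a|X_{a,\pi(a)}|,$$

where $\pi$ runs over permutations. The average of a vector is $\langle\cdot\rangle$, and $a\simeq b$ means $a-b\to0$. Limits are taken as $K\to\infty$ with $N/K\to\alpha\in(0,1)$. The constants $C,c>0$ depend only on the length of the matrix product at hand. In almost sure statements, the exceptional event never depends on the diagonal matrices.

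## II. The System Model and Two Fast Ensembles

### A. EP Fixed Points

Let $H$ be an $N\times K$ matrix. The posterior of $s=(x,z)$ is proportional to $\delta(z-Hx)\prod_if_i(s_i)$, where the $f_i$ are the factors of the prior and of the likelihood. EP replaces $f_i(s_i)$ by $\exp(-\frac12\Lambda_{ii}s_i^2+\gamma_is_i)$, with $\Lambda=\Lambda_{\rm x}\oplus\Lambda_{\rm z}$ diagonal. In the resulting Gaussian, $x$ has covariance

$$\Sigma=(\Lambda_{\rm x}+H^\top\Lambda_{\rm z}H)^{-1}.$$

Let $\mu$ be the mean of $s$ in this Gaussian, and let $\chi=(\chi_{\rm x},\chi_{\rm z})$ list the diagonals of $\Sigma$ and $H\Sigma H^\top$. In the terminology of [2], the *cavity variances* $V=(V_{\rm x},V_{\rm z})$ are

$$V_i=1/\chi_i-\Lambda_{ii}.$$

At a fixed point, the distribution proportional to $f_i(s_i)\exp(-\frac12V_is_i^2+(\mu_i/\chi_i-\gamma_i)s_i)$ has mean $\mu_i$ and variance $\chi_i$ for every $i$.

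A sequence of precisions is *regular* if $\|\Lambda\|\le L$ and $0\prec\Sigma\preceq LI$ for some $L$ independent of $K$. Negative precisions are allowed.

### B. The Ensembles

For $0\le a,i<K$ put $\theta_i=\pi(i+\frac12)/K$, and let

$$\Psi_{ai}=\sqrt{(2-1_{a=0})/K}\,\cos(a\theta_i)$$

be the orthogonal DCT matrix.

* **Ensemble A.** $H$ consists of $N$ distinct rows of $U=\Psi$, chosen uniformly at random.
* **Ensemble B.** $H$ consists of any $N$ rows of $U=\Psi^\top D_2\Psi D_1\Psi$, where $D_1,D_2$ are diagonal with independent uniform signs.

Both can be applied in $O(K\log K)$ operations. Ensemble A is model (ii) of [2] with its column permutation undone. For identical prior factors, that permutation only relabels the fixed points.

## III. Random Matrix Theory and Uniform Asymptotic Results

Bounded sequences of symmetric matrices $X,Y$ are *asymptotically free* if $\mathrm{Tr}(X_1Y_1\cdots X_kY_k)\to0$ for all $k$ and all centered powers $X_t$ of $X$ and $Y_t$ of $Y$. When $X$ is diagonal, it suffices that $\|Y_1X_2\cdots X_kY_k\|_\star\to0$.

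### A. A Uniform Law of Large Numbers

Let $\Phi$ be a deterministic $n\times n$ orthogonal matrix. Let $D$ be diagonal, with independent mean-zero entries $d_a\in[-1,1]$. Consider *letters* $M_0,\dots,M_m$, $m\ge1$. Each letter is either a deterministic contraction or is *adjustable*, meaning that $M_t=\Phi\Lambda_t\Phi^\top$ for a diagonal contraction $\Lambda_t$. The tuple of the $\Lambda_t$ ranges over a deterministic set $\mathcal T$. Write

$$M_{[s,t]}=M_sDM_{s+1}\cdots DM_t,\qquad W=M_{[0,m]}.$$

An expectation such as $\mathbb EW$ is taken with the tuple held fixed.

**Theorem 1.** *Suppose that, for every tuple in $\mathcal T$, we have $\|\Phi\|_\star\le\delta$, $\|M_m\|_\star\le\delta$ and*

$$\|\mathbb E[DM_{[s,t]}D]\|_2\le\delta\qquad\text{for }1\le s\le t\le m-1,\ (s,t)\ne(1,m-1).\tag{1}$$

*Then*

$$\mathbb E\sup_{\mathcal T}\|W-\mathbb EW\|_\star\le C\delta^c.$$

*The supremum exceeds its mean by $n^{-1/4}$ with probability at most $\exp(-\sqrt n/(2m^2))$.*

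*Proof:* See Appendix B.

The bound on the mean does not depend on the dimension or on the size of $\mathcal T$.

### B. The Subsampled DCT

For a diagonal matrix $\Lambda$ define

$$\ell(r)=\frac1K\sum_i\Lambda_{ii}\cos(r\theta_i),\qquad \mathrm{bias}(\Lambda)=\max_{1\le r<K}|\ell(r)|.$$

The bias is computed by a single DCT and is unchanged by centering. A sequence $\Lambda$ is *unbiased* if $\mathrm{bias}(\Lambda^j)\to0$ for every $j\ge1$.

**Theorem 2.** *In Ensemble A, put $A=H^\top H-(N/K)I$. Almost surely the following hold.*

*(a) Uniformly over centered diagonal contractions $\Lambda$,*

$$\mathrm{Tr}\big((A\Lambda)^4\big)\simeq\alpha^2(1-\alpha)^2\,\frac1K\sum_{a,b}[\Psi\Lambda\Psi^\top]_{ab}^4 .$$

*(b) A bounded sequence of diagonal matrices, which may depend on $H$ in any way, is asymptotically free from $H^\top H$ if, and only if, it is unbiased.*

*Proof:* See Appendix C.

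For example, let $P$ be the coordinate projection on a set of columns with density tending to $\gamma$, chosen after the rows are known. The mixed moments of the projections $P$ and $H^\top H$ are the moments of $PH^\top HP$. Hence *the spectrum of $PH^\top HP$ tends to the MANOVA law* $\mathrm{Bernoulli}(\alpha)\boxtimes\mathrm{Bernoulli}(\gamma)$ *exactly when $\mathrm{bias}(P)\to0$.* The MANOVA limit was obtained for random column sets in [6], [7]. Theorem 2 identifies all the column sets for which it holds.

### C. Removing the Obstruction

**Theorem 3.** *(a) Let $U=\Psi^\top D_2\Psi D_1\Psi$ and $k\geq1$. Almost surely, for all large $K$ and all centered diagonal contractions $\Lambda_t$,*

$$\|U^\top\Lambda_1U\Lambda_2U^\top\cdots\Lambda_{2k-1}U\|_\star\le K^{-c},$$

*and likewise with $U$ and $U^\top$ interchanged. In particular, $\Lambda$ and $U^\top\Lambda'U$ are asymptotically free for all bounded diagonal sequences $\Lambda,\Lambda'$ simultaneously.*

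*(b) Let $G$ be a deterministic sequence of symmetric contractions whose centered powers tend to zero in $\|\cdot\|_\star$. Almost surely, $\Psi^\top D_1GD_1\Psi$ is asymptotically free from every bounded diagonal sequence.*

*(c) The freeness conclusion of (a) fails for the two-transform matrix $U=\Psi^\top D_1\Psi$.*

*Proof:* See Appendix C.

## IV. Self-Averaging at Every Fixed Point

**Theorem 4.** *Almost surely the following holds for*

* *every regular sequence of precisions in Ensemble B;*
* *every regular sequence in Ensemble A with $\Lambda_{\rm z}=\beta I$ and $\Lambda_{\rm x}$ unbiased.*

*With $v_{\rm x}=\langle V_{\rm x}\rangle$ and $v_{\rm z}=\langle V_{\rm z}\rangle$,*

$$\big\langle(V_{\rm x}-v_{\rm x})^2\big\rangle\to0,\qquad\big\langle(V_{\rm z}-v_{\rm z})^2\big\rangle\to0,\tag{2}$$

$$v_{\rm z}\simeq\frac1{\langle\chi_{\rm x}\rangle}-v_{\rm x},\qquad v_{\rm x}\simeq\frac{\alpha(1-v_{\rm z}\langle\chi_{\rm z}\rangle)}{\langle\chi_{\rm x}\rangle}.\tag{3}$$

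*Proof:* See Appendix D.

The equations (3) are the self-averaging EP equations of [2] for $HH^\top=I$. The case $\Lambda_{\rm z}=\beta I$ is that of a Gaussian likelihood with precision $\beta$.

The theorem does not refer to how the precisions were obtained. In Ensemble B it therefore covers every regular fixed point, for any prior, likelihood and data. It also covers every regular iterate of any EP algorithm, after any number of steps.

## V. Fixed Points That Are Not Self-Averaging

Consider Ensemble A with the spike and slab prior $(1-w)\delta(x_i)+w\,\mathcal N(x_i|0,1)$, where $0<w<1$. Take the likelihood $\mathcal N(y|z,\beta^{-1}I)$ and the data $y=0$. Put

$$\lambda(v)=1+\frac{1-w}{w}(1+v)^{3/2}.$$

**Theorem 5.** *Suppose that some $v_0>0$ satisfies*

$$\lambda(v_0)\big((1-\alpha)^{-4}-1\big)<v_0.\tag{4}$$

*Take $\beta\ge1$ so large that $v_1=\alpha^4\beta/3$ satisfies $v_1>v_0$ and $\lambda(v_1)\ge\beta$. Almost surely, for all large $K$ divisible by four, EP has a fixed point at which half of the entries of $V_{\rm x}$ are at most $v_0$ and the other half are at least $v_1$. These fixed points form a regular sequence.*

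*Proof:* See Appendix E.

Condition (4) holds for any $w$ if $\alpha$ is small, and for any $\alpha$ if $w$ is close to one. The prior factors are identical, and so are the likelihood factors. Thus EP itself breaks the symmetry among the variables. By Theorem 4, the same inference problem has no such fixed points in Ensemble B.

## VI. Summary and Outlook

For the subsampled DCT, a large cosine coefficient is the only way in which bounded diagonal precisions can escape freeness, however they are chosen. EP has fixed points that escape in this way. Two further transforms rule them out, and give the self-averaging equations without any independence or freeness assumption.

Some questions remain. Our exponent $c$ decreases rapidly with the length of the product, and we give no rate in (2). The regularity assumption excludes nearly singular precision matrices. For Ensemble A, Theorem 4 covers only Gaussian likelihoods, and Theorem 5 uses special data. The simulations in [2] suggest that EP, run on typical data from a constant initialization, reaches a self-averaging fixed point. We have not proved this.

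## Appendix

### A. Preliminaries

We have $\|X\|_\star=\max_\Pi|\mathrm{Tr}(X\Pi)|$, where $\Pi$ runs over signed permutation matrices. Moreover,

$$\|X\|_\star\le\|X\|_2,\qquad\|X\|_\star\le\frac{\mathrm{rank}X}{n}\|X\|,\qquad\|X\|_\star^4\le\frac1n\sum_{a,b}X_{ab}^4.\tag{5}$$

For a contraction $X$, the matrix $X^\circ=(X_{ab}^2)$ is doubly substochastic. By Birkhoff's theorem, any doubly substochastic $Q$ is dominated entrywise by an average of permutation matrices. Hence

$$\mathrm{Tr}(X^\circ Q)\le\|X\|_\star.\tag{6}$$

In Lemmas 1–3, $D$ is as in Section III-A.

**Lemma 1.** *For deterministic contractions $X,Y$,* $\ \mathbb E\|XDY\|_\star\le2\min(\|X\|_\star,\|Y\|_\star)^{1/4}$.

*Proof:* Independence gives $\mathbb E[XDY]_{ab}^4\le3[X^\circ Y^\circ]_{ab}^2$. By (5),

$$\mathbb E\|XDY\|_\star^4\le3\,\mathrm{Tr}\big(X^\circ Y^\circ(X^\circ Y^\circ)^\top\big).$$

Apply (6) to $X$ or to $Y$. ∎

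**Lemma 2.** *Let $M_1,\dots,M_k$ be deterministic contractions with $\mathrm{Tr}\,M_t^\circ\le\delta$. Suppose that, of any two consecutive ones, at least one has $\star$-norm at most $\delta$. Then $\|\mathbb E[DM_1D\cdots M_kD]\|_2\le C\sqrt\delta$.*

*Proof:* Expand the product over paths $a_0,\dots,a_k$. Paths without a repeated vertex have mean zero. The paths whose first repetition occurs at step $t$ contribute $Y_tDM_{t+1}\cdots M_kD$, where

$$[Y_t]_{ab}=\sum d_{a_0}\cdots d_{a_{t-1}}\prod_{j=1}^t[M_j]_{a_{j-1}a_j}.$$

Here $a_0=a$, the vertices $a_0,\dots,a_{t-1}$ are distinct, and $a_t=b$ is one of them.

Monomials with different vertex sets are orthogonal, and at most $t!$ paths share a vertex set. Apply the Cauchy–Schwarz inequality within each set. Then sum out the vertices preceding the index $s$ with $a_s=a_t$. This gives

$$\mathbb E\|Y_t\|_2^2\le t!\sum_{s=0}^{t-1}\mathrm{Tr}(M_{s+1}^\circ\cdots M_t^\circ).$$

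Each trace is at most $\delta$, by hypothesis if $s=t-1$ and by (6) otherwise. ∎

Below, the $\sigma_a$ are independent uniform signs, independent of everything else. Let $D'$ be an independent copy of $D$, and let $D^{(a)}$ be $D$ with $d_a$ replaced by $d_a'$.

**Lemma 3.** *Let $F(D)$ take values in a finite-dimensional normed space, with $\|F(D)-F(D^{(a)})\|\le\kappa/n$ always. Then*

$$\mathbb E\|F-\mathbb EF\|\le\pi\sqrt{\kappa R},\qquad R=\mathbb E\Big\|\sum_a\sigma_a\big(F(D)-F(D^{(a)})\big)\Big\|.$$

*Proof:* For $\xi\in\{\pm1\}^n$, let $D_\xi$ have entry $d_a$ if $\xi_a=1$ and $d_a'$ otherwise. Put $\Delta_a(\xi)=\frac12(F(D_\xi)-F(D_{\xi^a}))$, where $\xi^a$ is $\xi$ with entry $a$ flipped. Let $h(t)=\mathbb E_\xi F(D_\xi)$ for independent $\xi_a$ of mean $t$. Then $h(1)=F(D)$ and $h(-1)=F(D')$. Since $\xi_a\Delta_a(\xi)$ does not depend on $\xi_a$,

$$h'(t)=\mathbb E_\xi\sum_a\xi_a\Delta_a(\xi)=\frac1{1-t^2}\,\mathbb E_\xi\sum_a(\xi_a-t)\Delta_a(\xi).$$

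The first expression gives $\|h'\|\le\kappa$. For fixed $\xi$, the family $(\Delta_a(\xi))_a$ has the same law as $(\Delta_a(\mathbf 1))_a$. With an independent copy $\xi'$ of $\xi$, convexity therefore gives

$$(1-t^2)\,\mathbb E\|h'(t)\|\le\mathbb E\Big\|\sum_a(\xi_a-\xi_a')\Delta_a(\mathbf 1)\Big\|\le R.$$

Thus $\mathbb E\|h'(t)\|\le\sqrt{\kappa R/(1-t^2)}$. Integrate over $(-1,1)$ and use $\mathbb E\|F-\mathbb EF\|\le\mathbb E\|F(D)-F(D')\|$. ∎

The *width* of a set $\mathcal S\subset\mathbb R^n$ is

$$\mathcal R(\mathcal S)=\mathbb E\sup_{g\in\mathcal S}\Big|\frac1n\sum_a\sigma_ag_a\Big|.$$

By the contraction principle [16, Theorem 4.12], applying $\kappa$-Lipschitz functions that vanish at zero to the coordinates multiplies the width by at most $2\kappa$. For subsets of $[-1,1]^n$, with products taken entrywise, we have

$$\mathcal R(\mathcal S_1\mathcal S_2)\le4\mathcal R(\mathcal S_1)+4\mathcal R(\mathcal S_2),\qquad\mathcal R\Big(\bigcup_{j\le J}\mathcal S_j\Big)\le\max_j\mathcal R(\mathcal S_j)+\sqrt{\frac{2\ln J}n}.\tag{7}$$

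The first bound follows from $4gh=(g+h)^2-(g-h)^2$. The second holds because each supremum has bounded differences $2/n$, and so is sub-Gaussian with variance proxy $1/n$.

**Lemma 4.** *Let $\Lambda$ be a centered diagonal contraction and $B=\Psi\Lambda\Psi^\top$. Then*

$$\mathrm{Tr}\,B^\circ\le\frac1K,\qquad\frac12\mathrm{bias}(\Lambda)-\frac2{\sqrt K}\le\|B\|_\star\le2\,\mathrm{bias}(\Lambda).$$

*Proof:* We have $B_{ab}=\ell(a-b)+\ell(a+b)$, with an extra factor $2^{-1/2}$ for each index that is zero. Also $\ell(0)=\ell(K)=0$ and $\ell(-r)=\ell(r)=-\ell(2K-r)$. Parseval's identity gives $\sum_{r=1}^{K-1}\ell(r)^2\le\frac12$. The two upper bounds follow.

For the lower bound, let $r$ attain the bias. Take the entries with $a,b\ge1$ on the line $a-b=r$ if $r\le K/2$, and on the line $a+b=r$ otherwise. There are at least $K/2-1$ of them, in distinct rows and columns. Each equals $\ell(r)$ plus a second term. The squares of the second terms sum to at most one, so their absolute values sum to at most $\sqrt K$. ∎

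### B. Derivation of Theorem 1

By continuity and monotone convergence, we may take $\mathcal T$ finite. Changing one $d_a$ changes $W$ by $m$ terms of rank at most one and norm at most two. By (5), the change has $\star$-norm at most $2m/n$. McDiarmid's inequality then gives the tail bound. We prove the bound on the mean by induction on $m$.

*Step 1: Shorter products.* Call the following matrices *arms*:

$$\Phi,\quad\Phi^\top,\quad M_{[s,m]}\ \ (1\le s\le m),\quad M_{[s,t]}D\Phi\ \text{ and }\ \Phi^\top DM_{[s,t]}\ \ (1\le s\le t\le m-1).$$

Let $\Theta=\Theta(D)\in(0,1]$ be the largest $\star$-norm of an arm, over all tuples in $\mathcal T$.

An arm containing no $D$ has $\star$-norm at most $\delta$. These are the only arms when $m=1$. Every other arm, transposed if it is of the last kind, satisfies the hypotheses of the theorem with fewer than $m$ factors $D$. Its expectation has $\star$-norm at most $\delta$, by (1) or because $\mathbb ED=0$. The induction hypothesis yields

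$$\mathbb E\Theta\le C\delta^c.\tag{8}$$

*Step 2: Reduction to widths.* Let $F(D)$ be the vector of the numbers $\mathrm{Tr}(W\Pi)$, indexed by tuples and signed permutations $\Pi$, with the maximum norm. Then $\|F-\mathbb EF\|=\sup_{\mathcal T}\|W-\mathbb EW\|_\star$.

Put $u_a=d_a'-d_a$, so that $D^{(a)}=D+u_ae_ae_a^\top$. On expanding, a coordinate of $F(D^{(a)})-F(D)$ equals

$$\frac1n\sum_{r\ge1}\ \sum_{1\le j_1<\dots<j_r\le m}u_a^r\,\big[M_{[j_r,m]}\Pi M_{[0,j_1-1]}\big]_{aa}\prod_{i=1}^{r-1}\big[M_{[j_i,j_{i+1}-1]}\big]_{aa}.$$

We claim that, for fixed $D$, each of the sets

$$\big\{\mathrm{diag}(M_{[t,m]}\Pi M_{[0,s]})\big\}\ \ (0\le s<t\le m),\qquad\big\{\mathrm{diag}\,M_{[s,t]}\big\}\ \ (1\le s\le t<m)\tag{9}$$

has width at most $C\Theta^c$. In these sets both the tuple and $\Pi$ vary.

Given the claim, condition on $D$ and $D'$. The contraction principle removes the factors $u_a^r$, and (7) handles the products. By (8) and Jensen's inequality, the quantity $R$ of Lemma 3 is at most $C\delta^c$. Lemma 3 with $\kappa=2m$ then completes the induction. It remains to prove the claim.

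*Step 3: Sketches.* Fix $D$, and put

$$k=m+1,\qquad p=\tfrac14\Theta^{1/(40k)},\qquad\eta=8kp^{-k}\Theta^{1/4}.$$

Fix a tuple and $\Pi$, and write $S=M_{[t,m]}$ and $T=M_{[0,s]}$. For each adjustable letter in $S$ or $T$, draw a diagonal matrix $\hat\Lambda_j$. Its $i$th entry is $\mathrm{sign}([\Lambda_j]_{ii})/p$ with probability $p|[\Lambda_j]_{ii}|$, and zero otherwise. All draws are independent. Then $p(\hat\Lambda_j-\Lambda_j)$ has independent mean-zero entries in $[-1,1]$.

Replace the $\Lambda_j$ by the $\hat\Lambda_j$ one at a time: first in $S$ from right to left, then in $T$ from left to right. Call the results $\hat S$ and $\hat T$. Each replacement changes $S\Pi T$ by a matrix $X(\hat\Lambda_j-\Lambda_j)Y$, with $X,Y$ independent of $\hat\Lambda_j$. Because of the chosen order, one of $X,Y$ is an unmodified arm. The other has norm at most $p^{1-k}$. By Lemma 1, the change has expected $\star$-norm at most $2p^{-k}\Theta^{1/4}$. The same argument applies to $S$ alone.

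The expected number of nonzero entries drawn is at most $kpn$. By Markov's inequality, each of the following conditions therefore fails with probability at most $1/4$:

* $\|\hat S\Pi\hat T-S\Pi T\|_\star\le\eta$;
* $\|\hat S-S\|_\star\le\eta$;
* the $\hat\Lambda_j$ have at most $4kpn$ nonzero entries in total.

Some outcome satisfies all three. Since $S$ is an arm, this outcome has $\|\hat S\|_\star\le\Theta+\eta\le2\eta$.

*Step 4: Counting.* Consider all sketches with entries in $\{0,\pm1/p\}$, at most $4kpn$ of them nonzero, and with $\|\hat S\|_\star\le2\eta$. Their number is at most

$$\sum_{j\le4kpn}\binom{kn}j2^j\le\Big(\frac e{2p}\Big)^{4kpn}.$$

For one such sketch, Lemma 1 bounds the width of $\{\mathrm{diag}(\hat S\Pi\hat T)\}_\Pi$ by

$$\mathbb E\big\|\hat T\,\mathrm{diag}(\sigma)\,\hat S\big\|_\star\le2p^{-k}(2\eta)^{1/4}.$$

Clip the coordinates of these vectors to $[-1,1]$, which at most doubles the width. By Step 3, every vector in the first set of (9) is within $\eta$ of a clipped vector in the normalized $\ell_1$ distance. By (7), that set has width at most

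$$\eta+4p^{-k}(2\eta)^{1/4}+\sqrt{8kp\ln\frac e{2p}}.$$

The first two terms are at most $C\Theta^{9/40}$ and $C\Theta^{1/32}$, and the third is at most $C\Theta^c$.

For the second set in (9), sketch $M_{[s,t]}$ from left to right. Each sketch now contributes a single clipped vector, so the same bound holds. This proves the claim. ∎

### C. Derivation of Theorems 2 and 3

We use $\|\Psi\|_\star\le\sqrt{2/K}$ throughout. Suppose that $\|\Phi\|_\star,\|M_m\|_\star\le\delta$ and that $M_1,\dots,M_{m-1}$ satisfy the hypotheses of Lemma 2 for every tuple. Lemma 2 then gives (1) with $C\sqrt\delta$ in place of $\delta$, and also $\|\mathbb EW\|_\star\le C\sqrt\delta$. By Theorem 1 and the Borel–Cantelli lemma, almost surely for all large $n$,

$$\sup_{\mathcal T}\|W\|_\star\le C\delta^c+n^{-1/4}.\tag{10}$$

*Coupling.* Give the rows independent uniform labels in $[0,1]$, and sample the $N$ rows with the smallest labels. Let $d_a$ be the indicator that label $a$ is at most $N/K$, minus $N/K$. By Hoeffding's inequality, $A-\Psi^\top D\Psi$ has rank $o(K)$ almost surely. By (5), we may replace $A$ by $\Psi^\top D\Psi$ in all products below.

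*Theorem 2(a).* Put $B=\Psi\Lambda\Psi^\top$ and $W=\Psi^\top DBDBDBD\Psi$. The trace in question is $\mathrm{Tr}(W\Lambda)$. The matrices $\mathbb E[DBD]$ and $\mathbb E[DBDBD]$ are diagonal, with entries bounded by $|B_{aa}|$. By Lemma 4, Theorem 1 applies with $\Phi=\Psi$ and $\delta=\sqrt{2/K}$. Hence, uniformly in $\Lambda$,

$$\mathrm{Tr}(W\Lambda)\simeq\frac1K\sum_{a,b,e,f}\mathbb E[d_ad_bd_ed_f]\,B_{ab}B_{be}B_{ef}B_{fa}.$$

The pairing $a=e\ne b=f$ contributes $(\mathbb Ed_0^2)^2K^{-1}\sum_{a\ne b}B_{ab}^4$. The other two pairings, and the terms with four equal indices, are each bounded by

$$\frac1K\sum_{a,b}|B_{aa}B_{bb}|B_{ab}^2\le\mathrm{Tr}\,B^\circ\le\frac1K.$$

This proves (a).

*Theorem 2(b).* Suppose that the sequence is asymptotically free from $H^\top H$. Apply (a) to each of its centered powers, rescaled to be a contraction. The left side tends to zero. By (5) and Lemma 4, the bias of that power tends to zero.

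Conversely, let $\mathcal T$ consist of the tuples of centered diagonal contractions of bias at most $\delta/2$, and put $B_t=\Psi\Lambda_t\Psi^\top$. By Lemma 4, (10) applies to

$$\Psi^\top DB_1D\cdots B_{k-1}D\Psi\qquad\text{and}\qquad B_1DB_2\cdots DB_k.$$

For $k=1$ the second product is bounded directly by Lemma 4. Intersect the resulting events over all $k$ and all rational $\delta>0$. Then, for all sequences of centered diagonal contractions $\Lambda_t$ with bias tending to zero,

$$\|A\Lambda_1A\cdots\Lambda_{k-1}A\|_\star\to0,\qquad\|\Psi\Lambda_1A\cdots A\Lambda_k\Psi^\top\|_\star\to0.\tag{11}$$

Every centered power of the projection $H^\top H$ equals $A$, so the first limit gives freeness. ∎

*Theorem 3(a).* Take $n=2K$, $\Phi=\Psi\oplus\Psi$, $D=D_1\oplus D_2$ and

$$\Omega=\begin{pmatrix}0&\Psi^\top\\ \Psi&0\end{pmatrix},\qquad\text{so that}\qquad\Phi^\top D\Omega D\Phi=\begin{pmatrix}0&U^\top\\U&0\end{pmatrix}.$$

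Put $B_t=\Phi(\Lambda_t\oplus\Lambda_t)\Phi^\top$, and use the letters $\Phi^\top,\Omega,B_1,\Omega,\dots,B_{2k-1},\Omega,\Phi$. Then $W$ is the direct sum of the two products in the statement. We have $\|\Omega\|_\star\le\sqrt{2/K}$ and $\mathrm{Tr}\,\Omega^\circ=0$, while $\mathrm{Tr}\,B_t^\circ\le1/K$ by Lemma 4. Thus (10) applies with $\delta=\sqrt{2/K}$, with no condition on the bias.

*Theorem 3(b).* Argue in the same way with $\Phi=\Psi$ and $D=D_1$. Replace the letters $\Omega$ by the centered powers of $G$, divided by two.

*Theorem 3(c).* Take $\Lambda_{ii}=\cos\theta_i$, which is centered and has bias $1/2$. The proof of Theorem 2(a), with signs as the $d_a$, gives

$$\mathrm{Tr}\big((\Lambda U^\top\Lambda U)^2\big)\simeq\frac1K\sum_{a,b}B_{ab}^4\ge2^{-8}-o(1),$$

by (5) and Lemma 4. Freeness would force the limit zero. ∎

### D. Derivation of Theorem 4

Put $X=\Lambda_{\rm x}$ and $Y=H^\top\Lambda_{\rm z}H=U^\top\tilde\Lambda U$, where the diagonal matrix $\tilde\Lambda$ extends $\Lambda_{\rm z}$ by zeros. By Theorem 3(a) or by (11), all centered powers $X_t$ of $X$ and $Y_t$ of $Y$ satisfy

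$$\|Y_1X_1\cdots X_{k-1}Y_k\|_\star\to0,\qquad\|UX_1Y_1\cdots Y_{k-1}X_kU^\top\|_\star\to0.\tag{12}$$

By compactness, it suffices to treat subsequences along which the spectral distributions of $X$ and $Y$ converge. Then $(X,Y)$ converges in moments to a free pair $(\mathsf x,\mathsf y)$ in a von Neumann algebra with faithful normal trace $\phi$. Regularity gives $1/L\le\mathsf x+\mathsf y\le2L$.

Let $\mathcal E_{\mathsf x}$ be the conditional expectation onto the algebra generated by $\mathsf x$. The subordination theorem [17], [18] provides scalars $\omega_{\mathsf x}(\zeta),\omega_{\mathsf y}(\zeta)$, for $\mathrm{Im}\,\zeta>0$, with

$$\mathcal E_{\mathsf x}\big[(\mathsf x+\mathsf y-\zeta)^{-1}\big]=(\mathsf x-\omega_{\mathsf x})^{-1},\qquad\omega_{\mathsf x}+\omega_{\mathsf y}=\zeta-\frac1{\phi((\mathsf x+\mathsf y-\zeta)^{-1})},$$

and likewise for $\mathsf y$. As $\zeta\to0$, the conditional expectations converge in norm to positive invertible elements. Hence $-\omega_{\mathsf x}$ and $-\omega_{\mathsf y}$ converge to real numbers $v$ and $v'$ with

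$$\mathcal E_{\mathsf x}\big[(\mathsf x+\mathsf y)^{-1}\big]=(\mathsf x+v)^{-1},\qquad v+v'=1/\phi\big((\mathsf x+\mathsf y)^{-1}\big),\tag{13}$$

and likewise for $\mathsf y$ and $v'$.

Let $q$ be a polynomial within $\varepsilon$ of $1/t$ on $[1/L,2L]$. Repeated centering writes $q(X+Y)$ as a polynomial in $X$ plus a linear combination of terms $X^iY_1X_1\cdots Y_kX^j$. All coefficients are polynomials in the moments of $X$ and $Y$. In particular, the polynomial in $X$ converges coefficientwise to some $q_0$.

By (12), the diagonals of the other terms tend to zero in the normalized $\ell_1$ norm. In the same expansion for $(\mathsf x,\mathsf y)$, those terms have zero conditional expectation, by freeness. Thus $q_0(\mathsf x)=\mathcal E_{\mathsf x}[q(\mathsf x+\mathsf y)]$, which is within $\varepsilon$ of $(\mathsf x+v)^{-1}$. Since $\|\Sigma-q(X+Y)\|\le\varepsilon$,

$$\limsup\frac1K\sum_i\big|(X_{ii}+v)\Sigma_{ii}-1\big|\le2(L+|v|)\varepsilon.$$

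The summand equals $\Sigma_{ii}|V_i-v|$, and $\Sigma_{ii}\ge1/(2L)$. As $\varepsilon$ is arbitrary, $\langle|V_{\rm x}-v|\rangle\to0$.

The same argument for $U\Sigma U^\top$, using the second limit in (12) and restricting to the $N$ selected rows, gives $\langle|V_{\rm z}-v'|\rangle\to0$. The cavity variances are bounded, so (2) follows.

The first equation in (3) now follows from (13). The identity $\mathrm{tr}(\Sigma^{-1}\Sigma)=K$ reads

$$\langle V_{\rm x}\chi_{\rm x}\rangle=\frac NK\big(1-\langle V_{\rm z}\chi_{\rm z}\rangle\big),$$

which together with (2) gives the second. ∎

### E. Derivation of Theorem 5

Take $\gamma=0$ and $\Lambda_{\rm z}=\beta I$. The mean equations then hold by symmetry. The variance equations for $z$ hold because the likelihood is Gaussian. The prior tilted by $e^{-vx^2/2}$ has variance $1/(\lambda(v)+v)$. So it remains to solve $\Lambda_{ii}=\lambda(V_i)$ at the $x$-sites, where

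$$V_i=\min_{x:\,x_i=1}\Big\{\beta|Hx|^2+\sum_{j\ne i}\Lambda_{jj}x_j^2\Big\}.\tag{14}$$

For positive precisions we have $0\le V_i\le\beta$.

Let $J$ be diagonal with $J_{ii}=\sqrt2\cos(K\theta_i/2)$. Its entries repeat the pattern $+1,-1,-1,+1$. For $0<a<K/4$, call the rows $a,\ K/2-a,\ K/2+a,\ K-a$ of $\Psi$ a *quadruple*. The quadruples are disjoint. The identities

$$\sqrt2\,J_{ii}\cos(r\theta_i)=\cos((K/2+r)\theta_i)+\cos((K/2-r)\theta_i),$$

$$\cos((K+r)\theta_i)=-\cos((K-r)\theta_i)$$

show that the span of each quadruple is invariant under $J$. Since $\cos^2((K-r)\theta_i)=\sin^2(r\theta_i)$, the projection on this span has constant diagonal $4/K$.

Let $Q_0$ project on the quadruples with no sampled row, and $Q_1$ on those with four sampled rows. Both commute with $J$. We have $HQ_0=0$ and $H^\top H\succeq Q_1$. By the coupling in Appendix C and Hoeffding's inequality, their constant diagonals satisfy $q_0\to(1-\alpha)^4$ and $q_1\to\alpha^4$ almost surely.

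Consider the box of precisions

$$1\le\Lambda_{ii}\le\lambda(v_0)\ \text{ if }J_{ii}=-1,\qquad\beta\le\Lambda_{ii}\le\lambda(\beta)\ \text{ if }J_{ii}=+1.$$

If $J_{ii}=-1$, test (14) with $x=Q_0e_i/q_0$. This vector satisfies $Hx=0$, $Jx=-x$ and $|x|^2=1/q_0$. By (4), for large $K$,

$$V_i\le\lambda(v_0)(1/q_0-1)\le v_0.$$

If $J_{ii}=+1$, take any $x$ with $x_i=1$ and put $x_+=(I+J)x/2$. Then $|Hx|\ge|Q_1x|\ge|Q_1x_+|$. The expression in (14) is therefore at least $\beta(x_+^\top(I+Q_1)x_+-1)$. Since $(I+Q_1)^{-1}=I-Q_1/2$, for large $K$ we get

$$V_i\ge\beta\Big(\frac1{1-q_1/2}-1\Big)\ge\frac{\beta q_1}2\ge v_1.$$

The function $\lambda$ is increasing and $\lambda(v_1)\ge\beta$. Hence the continuous map $\Lambda_{ii}\mapsto\lambda(V_i)$ sends the box into itself, and Brouwer's theorem gives a fixed point. The precisions in the box are bounded and satisfy $\Sigma\preceq I$, so the sequence of fixed points is regular. ∎
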